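# On the Number of Low-level Heuristics that Elitist Hyper-heuristics Need for OneMax with Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of a selection hyper-heuristic (SHH) is limited by its set of low-level heuristics. Ma, Oliveto and Warwicker recently found that all the gaps of TwoRates, a function designed to require two Randomised Local Search (RLS$_k$) operators, can be crossed efficiently with one. We ask how many operators are needed when the gaps are arbitrary. We consider elitist SHHs with RLS$_k$ operators on the functions obtained from OneMax by removing any set of levels between $\lceil n/2\rceil$ and $n$. We assume that the best expected runtime $T^*$ achievable with all $n$ operators is polynomial. For every constant $\mu>0$, we prove that restricting the SHH to $\mu\ln n$ operators raises the runtime in the worst case to $(T^*)^{K\pm o(1)}$, where $K=\cosh^2(1/(2\mu))$. The upper bound is achieved by uniform random selection from one fixed set. The lower bound holds even if the set and the selection mechanism are both tailored to the function. Moreover, on a function with $T^*=\mathcal O(n\log n)$, any $o(\log n)$ operators need super-polynomial time, and any constant number $m$ of operators need time at least $\exp(n^{1/(m+1)-o(1)})$.

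*Keywords:* Hyper-heuristics, heuristic set size, multimodal optimisation, runtime analysis, theory

## 1. Introduction

A selection hyper-heuristic (SHH) is given a set of low-level heuristics and decides during the run which of them to apply [1]. Its designer must therefore choose both the set and the selection mechanism. Runtime analysis has concentrated on the second choice, and rigorous results are available for random gradient selection [2], adaptive learning periods [3] and reinforcement learning [4]. The low-level heuristics are typically the operators RLS$_k$, which flip exactly $k$ randomly chosen bits.

Less is known about the choice of the set. Lehre and Özcan showed that mixing operators can be exponentially faster than using one alone [5]. For LeadingOnes, RLS$_1$ is already within a constant factor of the complete set, and a small initial segment of operators nearly attains the best leading constant [2]. Biedenkapp et al. computed the best sets of a given size for LeadingOnes in dimensions 50 and 100. They observed that these consist of an initial segment followed by roughly exponentially growing values [6]. For OneMax, the complete set improves on RLS$_1$ only in lower order terms [7].

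For multimodal problems, Jansen and Wegener analysed an algorithm that cycles through logarithmically many, geometrically spaced mutation rates [8]. On Jump functions the best rate is proportional to the gap length, and deviating from it is expensive [9]. Bambury et al. extended this to a single gap within distance $n^{1/3}/\ln n$ of the optimum [10]. Heavy-tailed mutation and stagnation detection cope with an unknown gap length by making a linear number of mutation strengths available [9, 11]. Kelley recently constructed functions of unitation, with exponential runtime bounds, whose best static mutation rate approaches any prescribed constant in $(0,1)$ [12].

These results suggest that each gap length calls for its own operator. Krejca and Witt accordingly designed TwoRates, which has gaps of lengths $\log n$ and $2\log n$ near level $3n/4$, to show the benefit of storing two operators [13]. However, Ma, Oliveto and Warwicker proved that the single operator RLS$_{4\log n}$ crosses both kinds of gap efficiently [14]. They also noted that odd and even gaps need different operators, and proposed pairing RLS$_k$ with RLS$_{k+1}$.

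In this paper, we ask how far their observation extends. *If OneMax has arbitrarily many gaps of arbitrary lengths, how many operators are needed to be nearly as fast as with all $n$ of them?* We study elitist SHHs on functions whose gaps lie above level $n/2$ and whose best expected runtime $T^*$ with the complete set is polynomial.

We first show that the number of different gap lengths is not the obstacle. Suppose that the gaps all lie near one level $\alpha n$, for a constant $1/2<\alpha<1$, and that the longest has logarithmic length. Then one pair of operators crosses each of them essentially as fast as any operator crosses the longest (Theorem 1).

If the positions of the gaps are unrestricted, then $\Theta(\log n)$ operators are necessary and sufficient to preserve polynomial runtime. Our main result is the exact trade-off. With $\mu\ln n$ operators, for a constant $\mu>0$, the worst-case runtime is

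$$(T^*)^{K\pm o(1)},\qquad K=\cosh^2\!\Big(\frac1{2\mu}\Big).$$

For example, $\ln n$ operators give $K\approx1.272$, and $2\log_2 n$ operators give $K\approx1.030$. The upper bound (Theorem 2) uses uniform random selection from a set that does not depend on the function. The lower bound (Theorem 3 and Corollary 1) holds for every set and every selection mechanism. Hence neither learning nor tailoring the set improves the worst-case exponent.

Smaller sets can fail drastically. On a function with $T^*=\mathcal O(n\log n)$, any constant number $m$ of operators need time at least $\exp(n^{1/(m+1)-o(1)})$. This is tight up to an additive constant in $m$ (Theorem 4). We are not aware of earlier matching bounds on the runtime exponent in terms of the size of the heuristic set.

Section 2 introduces the algorithms and the functions, and Section 3 analyses single jumps. Sections 4 and 5 prove the two sides of the trade-off. Section 6 treats sets of constant size, and Section 7 discusses the scope of the results.

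## 2. Preliminaries

We write $\ell:=\ln n$, $\log:=\log_2$, and $[a..b]$ for the set of integers in $[a,b]$. The *level* of $x\in\{0,1\}^n$ is its number $|x|_1$ of 1-bits. All statements are for sufficiently large $n$. Asymptotic estimates are uniform in all quantities not declared to be constants.

### 2.1. Elitist Selection Hyper-heuristics

RLS$_k$ flips a uniformly random set of exactly $k$ bits. We identify a heuristic set with a set $H\subseteq[1..n]$ of values of $k$.

**Algorithm 1** Elitist Selection Hyper-heuristic

```
1: Sample x uniformly from {0,1}^n
2: while x is not optimal do
3:     Select k ∈ H
4:     x' ← RLS_k(x)
5:     if f(x') > f(x) then x ← x'
```

The selection mechanism in line 3 may be randomised, and may depend on $f$ and on the whole history. Let $T_H(f)$ be the infimum of the expected number of iterations over all mechanisms, and let $T^*(f):=T_{[1..n]}(f)$.

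Two particular mechanisms appear in our upper bounds. *Simple Random* selects uniformly from $H$ in every iteration. *Generalised Random Gradient* (GRG) with learning period $\tau\ge1$ selects uniformly, and keeps its choice until it has failed $\tau$ times in a row [2, 14].

### 2.2. OneMax with Gaps

Let $L\subseteq[0..n]$ contain $[0..\lceil n/2\rceil]$ and $n$. The associated *gapped function* is

$$f(x):=\begin{cases}|x|_1&\text{if }|x|_1\in L;\\-1&\text{otherwise.}\end{cases}$$

TwoRates is a gapped function. For $a\in L\setminus\{n\}$, let $L_{>a}:=L\cap[a+1..n]$ and $a^+:=\min L_{>a}$. If $a^+-a\ge2$, we call $(a,a^+)$ a *gap* of length $a^+-a$. We denote by $\mathcal F_c$ the class of gapped functions with $T^*(f)\le n^c$.

For lower bounds we condition on the event $\mathcal I$ that the initial level lies in $[n/2-\sqrt n,\,n/2]$. Chebyshev's inequality and symmetry give $\Pr[\mathcal I]\ge3/8$. Given $\mathcal I$, the current level always belongs to $L$ and never decreases.

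### 2.3. Notation

For $k\in[0..n]$, let $p_k(a,b)$ be the probability that RLS$_k$ turns a point of level $a$ into a point of level $b$, and let $p_k(a,S):=\sum_{b\in S}p_k(a,b)$. Put $B(a,b):=\binom na/\binom nb$. Counting pairs of points at distance $k$, and complementing the parent, respectively give

$$p_k(a,b)=\frac{p_k(b,a)}{B(a,b)},\qquad p_k(a,b)=p_{n-k}(n-a,b).\tag{1}$$

Whenever two levels $n/2\le a<b\le n$ are under consideration, we write

$$d:=b-a,\qquad s:=a+b-n,\qquad t:=\frac{s+d}n=\frac{2b-n}{n}.$$

Note that $1\le d\le s$, and that $B(a,b)=\prod_{j=a}^{b-1}\frac{j+1}{n-j}$ is a product of factors greater than 1. Applying $\frac{2(u-v)}{u+v}\le\ln\frac uv\le\frac{u-v}v$, valid for $u\ge v>0$, to each factor yields

$$\frac{2ds}{n+1}\le\ln B(a,b)\le\frac{ds}{n-b+1}.\tag{2}$$

In particular,

$$B(a,b)\le n^{\mathcal O(1)}\quad\Longrightarrow\quad d^2\le ds=\mathcal O(n\ell)\ \text{ and }\ dt=\mathcal O(\ell).\tag{3}$$

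The number of 0-bits flipped by RLS$_k$ is hypergeometric, so the Hoeffding–Chvátal inequality [15] takes the following form.

**Lemma 1.** *Let $Y$ be the level produced by RLS$_k$, $k\ge1$, from level $a$. Then $\mathbb E[Y]=\frac n2+(a-\frac n2)(1-\frac{2k}n)$, and $\Pr[Y\ge\mathbb E[Y]+u]\le\exp(-u^2/(2k))$ for all $u\ge0$.*

Our upper bounds use the fitness level method [16].

**Lemma 2.** *Let $f$ be a gapped function and let $1,n\in H$. Put $q(a):=\max_{k\in H}p_k(a,L_{>a})$ and $Q:=\sum_{a\in L,\ n/2\le a<n}1/q(a)$. The expected runtime is $\mathcal O(|H|(n+Q))$ for Simple Random and $\mathcal O(|H|(n\tau+Q))$ for GRG.*

*Proof.* At each non-optimal fitness value, some operator in $H$ improves with probability at least $q$. Here $q=1$ at fitness $-1$ (using RLS$_n$), $q=1/2$ below level $n/2$ (using RLS$_1$), and $q=q(a)$ at the other levels $a$. Simple Random thus improves in expected time at most $|H|/q$.

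GRG improves or selects afresh within $\tau$ steps. Each fresh selection leads to an improvement within $\tau$ steps with probability at least $(1-(1-q)^\tau)/|H|\ge\tau q/(|H|(1+\tau q))$. So it improves in expected time at most $\tau+|H|(\tau+1/q)$. Summing over the fitness values proves both claims. □

## 3. The Best Operator for a Gap

By (1), the best operator for jumping up from $a$ to $b$ is the one most likely to fall from $b$ to $a$. This suggests $k\approx d/t$, for which the expected fall is $d$. A similar reversal underlies Kelley's construction [12]. Our first lemma bounds the cost of deviating from $d/t$. Up to constant factors, it extends the Stirling estimate of [14, Theorem 1] near the best operator from level $3n/4$ to general positions.

**Lemma 3.** *Let $n/2\le a<b\le n$, and let $0<k<n$ have the parity of $d$. Suppose that $M:=\max\{d/k,\ s/(n-k)\}<1$. Put $\gamma:=1-M^2$, $\kappa:=\min\{k,n-k\}$, $\rho:=k/(n-k)$ and*

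$$G:=\frac{n(d-tk)^2}{2k(n-k)}=\frac{(d-s\rho)^2}{2n\rho}=\frac{2ds}n\sinh^2\!\Big(\frac12\ln\frac{s\rho}d\Big).\tag{4}$$

*Then, for absolute constants $c_1,c_2>0$,*

$$\frac{c_1}{\sqrt\kappa}\,e^{-G/\gamma}\le p_k(b,a)\le\frac{c_2}{\gamma\sqrt\kappa}.$$

*Proof.* The expressions in (4) agree because $n(d-tk)=(n-k)(d-s\rho)$.

Let $W(\nu,j):=\binom{\nu}{(\nu+j)/2}$. By symmetry, we may fix the flipped positions and choose the parent uniformly from level $b$. The offspring has level $a$ exactly if the parent has $(k+d)/2$ ones among the flipped positions and $(n-k+s)/2$ ones elsewhere. Hence

$$p_k(b,a)=\frac{W(k,d)\,W(n-k,s)}{W(n,s+d)}.$$

Let $I(x):=\frac12\big((1+x)\ln(1+x)+(1-x)\ln(1-x)\big)$. For $x=j/\nu\in[0,1)$, Stirling's formula gives, with absolute constants,

$$W(\nu,j)=\Theta\bigg(\frac{2^\nu e^{-\nu I(x)}}{\sqrt{\nu(1-x^2)}}\bigg).$$

Put $x_1:=d/k$ and $x_2:=s/(n-k)$. Then $kx_1+(n-k)x_2=nt$, so $t\le M$. We obtain

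$$p_k(b,a)=\Theta(\kappa^{-1/2})\sqrt{\frac{1-t^2}{(1-x_1^2)(1-x_2^2)}}\;e^{-\Psi},$$

where $\Psi:=kI(x_1)+(n-k)I(x_2)-nI(t)$. The square root lies between $1$ and $1/\gamma$. Now expand $I$ around $t$. The linear terms cancel, and $0<I''(x)=1/(1-x^2)\le1/\gamma$ on $[0,M]$. Thus

$$0\le\Psi\le\frac{k(x_1-t)^2+(n-k)(x_2-t)^2}{2\gamma}=\frac G\gamma.\qquad\square$$

Next we bound what any operator can achieve.

**Lemma 4.** *Let $c$ be a constant, $n/2\le a<b\le n$ and $B(a,b)\le n^c$. Then $p_k(a,b)\le\ell^2/(d\,B(a,b))$ for all $k\in[0..n]$.*

*Proof.* The claim follows from (1) if $d\le\ell^2$, and it is immediate if $p_k(a,b)<n^{-c-1}$. So assume that $d>\ell^2$ and $p_k(a,b)\ge n^{-c-1}$. Then $0<k<n$, and $k$ has the parity of $d$. By (3), $d/n\le s/n=\mathcal O(\ell/d)$.

If $k\le n/2$, the expected offspring level is at most $a$. Lemma 1 gives $n^{-c-1}\le\exp(-d^2/(2k))$, so $k=\Omega(d^2/\ell)$.

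If $k>n/2$, the expected offspring level is at most $n/2\le b-s/2$. Applying Lemma 1 to RLS$_{n-k}$ at level $n-a$ gives $n-k=\Omega(s^2/\ell)$.

In both cases $\kappa=\Omega(d^2/\ell)$ and $M=\mathcal O(\ell/d)=o(1)$. Lemma 3 yields $p_k(b,a)=\mathcal O(\sqrt\ell/d)$, and (1) completes the proof. □

We can now show that the behaviour found in [14] does not depend on the particular gap lengths of TwoRates.

**Theorem 1.** *Let $1/2<\alpha<1$ be a constant. Suppose that all gaps of a gapped function start at levels $\alpha n\pm o(n)$, and that the longest has length $D=\Theta(\log n)$. Put $k:=\lceil D/(2\alpha-1)\rceil$ and $P:=((1-\alpha)/\alpha)^D$. From its lower end, each gap is crossed by RLS$_k$ or by RLS$_{k+1}$ with probability at least $n^{-o(1)}P$. No operator crosses the longest gap from its lower end with probability greater than $n^{o(1)}P$.*

*Proof.* Consider a gap $(a,a+g)$. Choose $D'\in\{D,D+1\}$ and $k'\in\{k,k+1\}$ with the parity of $g$. For $g\le u<D'$ of this parity, and $i:=(k'-u)/2$,

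$$\frac{p_{k'}(a,a+u+2)}{p_{k'}(a,a+u)}=\frac{n-a-u-i}{a-i+1}\cdot\frac{i}{u+i+1}\le1.$$

Hence $p_{k'}(a,a+g)\ge p_{k'}(a,b)$ for $b:=a+D'$. For this pair of levels, $t$ and $M$ both equal $2\alpha-1\pm o(1)$, and $G=o(\ell)$. Also $B(a,b)=n^{\pm o(1)}/P$. Lemma 3 and (1) give the first claim.

If the longest gap starts at $a$, then by (1) it is crossed with probability at most $\sum_{b\ge a+D}1/B(a,b)$. These terms decrease geometrically, so the sum is at most $n^{o(1)}P$. □

For TwoRates, $\alpha=3/4$ and $D=2\log n$ give $k=4\log n$ and $P=n^{-\log9}$, as in [14].

## 4. Using Logarithmically Many Operators

In this section, we fix a constant $\mu>0$ and put $K:=\cosh^2(1/(2\mu))$. Let

$$J:=\Big\lfloor\frac{\mu\ell}2-\frac{\ell}{\sqrt{\ln\ell}}\Big\rfloor,\qquad g_j:=\frac n{1+n^{j/J}}.$$

Our heuristic set is $H(\mu):=H_1\cup H_2\cup H_3$, where

- $H_1:=[1..\ell/\sqrt{\ln\ell}\,]\cup\{n\}$;
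- $H_2:=\{j^2,\ j^2+1: j\in[1..\ell^{2/3}]\}$;
- $H_3:=\{\lceil g_j\rceil,\ \lceil g_j\rceil+1: j\in[0..J]\}$.

For large $n$ we have $|H(\mu)|\le\mu\ln n$. The main part $H_3$ combines geometric spacing, as in [8, 6], with the pairing proposed in [14]. In view of (4), it is the ratios $g_j/(n-g_j)=n^{-j/J}$ that we space geometrically.

**Theorem 2.** *Let $c$ and $\mu>0$ be constants. For every $f\in\mathcal F_c$, the expected runtime of Simple Random equipped with $H(\mu)$ is at most $T^*(f)^{K+o(1)}$. For GRG it is at most $T^*(f)^{K+o(1)}+\mathcal O(n\tau\log n)$.*

The proof combines two lemmata. The first bounds the loss on a single jump, and the second bounds $T^*(f)$ from below.

**Lemma 5.** *Let $c$ be a constant, $n/2\le a<b\le n$ and $B:=B(a,b)\le n^c$. Then some $k\in H(\mu)$ satisfies $p_k(a,b)\ge n^{-o(1)}/(dB^K)$.*

*Proof.* By (1), it suffices to find $k$ with $p_k(b,a)\ge n^{-o(1)}B^{1-K}/d$. Let $\delta:=\ell^{-1/8}$.

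*Case 1: $t\ge1-\delta$.* By (3), $d=\mathcal O(\ell)$, so $n-a\le\delta n/2+d\le\delta n$. Each of the $d$ factors of $B$ is therefore at least $1/(2\delta)$. This gives $d=\mathcal O(\ell/\ln\ell)$, so $d\in H_1$. Moreover,

$$p_d(b,a)\ge(a/n)^d\ge(1-\delta)^d=n^{-o(1)}.$$

*Case 2: $\delta\le t<1-\delta$.* Let $k^*:=d/t\ge1$. By (3), $k^*=\mathcal O(\ell/t^2)=\mathcal O(\ell^{5/4})$. Hence $H_2$ contains a $k$ with the parity of $d$ and $0\le k-k^*\le4\sqrt{k^*}$. We have $d/k\le t$ and $s/(n-k)\le tn/(n-k)\le1-\delta/2$, so $\gamma\ge\delta/2$. The first expression in (4) gives $G=\mathcal O(1)$. By Lemma 3,

$$p_k(b,a)\ge c_1k^{-1/2}e^{-\mathcal O(1/\delta)}=n^{-o(1)}.$$

*Case 3: $t<\delta$.* Let $\rho^*:=\min\{d/s,\ d^2/(\delta n)\}$. Since $d\le s<\delta n$, we have $1/n\le d/(\delta n)\le\rho^*\le1$. Choose $j\in[0..J]$ with

$$|\ln(n^{-j/J}/\rho^*)|\le\frac{\ell}{2J}=\frac1\mu+o(1),$$

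and take $k\in\{\lceil g_j\rceil,\lceil g_j\rceil+1\}$ with the parity of $d$. Here $g_j\le n/2$, and $g_j=\Theta(n\rho^*)=\Omega(d/\delta)$ tends to infinity. The rounding is thus negligible, and

$$|\ln(\rho/\rho^*)|\le1/\mu+o(1),\qquad M=\mathcal O(\delta),\qquad\kappa=\mathcal O(d^2/\delta).$$

If $\rho^*=d/s$, then the last expression in (4), together with (2), gives

$$G\le\big(\sinh^2(1/(2\mu))+o(1)\big)\ln B\le(K-1)\ln B+o(\ell).$$

Otherwise $ds<\delta n$, and the middle expression gives $G\le d^2/(2n\rho)+s^2\rho/(2n)=\mathcal O(\delta)$. Since $\gamma=1-o(1)$, in either case Lemma 3 yields $p_k(b,a)\ge n^{-o(1)}B^{1-K}/d$. □

To obtain the exact exponent, we must allow for the many levels on which a jump may land, and for jumps over several gaps. For $a\in L$ with $n/2\le a<n$, define

$$\sigma(a):=\sum_{b\in L_{>a}}\frac1{(b-a)\,B(a,b)},$$

and call $a$ *deep* if $B(a,a^+)\ge\ell$.

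**Lemma 6.** *Let $c$ be a constant and $f\in\mathcal F_c$. Then:*

*(i) $T^*(f)\ge3n/8$;*

*(ii) $B(a,a^+)\le n^{c+2}$, and hence $\sigma(a)\ge n^{-c-3}$, for all $a\in L$ with $n/2\le a<n$;*

*(iii) $\sum_{a\text{ deep}}1/\sigma(a)=\mathcal O(\ell^3\,T^*(f))$.*

*Proof.* Fix any selection mechanism and condition on $\mathcal I$. Let $z<n$ be the current level, and let $k$ be the selected operator. By (1), $p_k(z,n)\le1/\binom nz\le1/n$, which proves (i).

Let $a\in L$ satisfy $\max\{z,n/2\}\le a<n$, and put $\bar z:=\max\{z,n-z\}$. Either $\bar z\le a$, or $a<\bar z\le n/2+\sqrt n$. In the second case, (2) gives $B(a,\bar z)=\mathcal O(1)$. So in both cases, for all $b>a$,

$$B(\bar z,b)=\Omega(B(a,b))\qquad\text{and}\qquad p_k(z,b)=\mathcal O(1/B(a,b)).\tag{5}$$

Each step therefore reaches $L_{>a}$ with probability $\mathcal O(n/B(a,a^+))$. Thus $T^*(f)=\Omega(B(a,a^+)/n)$, which proves (ii).

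Now let $a$ be deep. Then $a^+\ge n/2+2\sqrt n$, since otherwise (2) would give $B(a,a^+)=\mathcal O(1)$. It follows that $b-\bar z\ge(b-a)/2$ for all $b\in L_{>a}$. If $B(\bar z,b)\le n^{c+4}$, then Lemma 4 for the pair $(\bar z,b)$, together with (1) and (5), gives

$$p_k(z,b)=\mathcal O\Big(\frac{\ell^2}{(b-a)B(a,b)}\Big).$$

By (1), the other levels $b\in L_{>a}$ have total probability at most $n^{-c-3}\le\sigma(a)$. Hence

$$p_k(z,L_{>a})=\mathcal O(\ell^2\sigma(a)).\tag{6}$$

Let $a_1<a_2<\cdots$ be the deep levels that are at least $z$, and define the potential $V(z):=\sum_j1/\sigma(a_j)$. Its expected decrease in one step is

$$\sum_j\frac{p_k(z,L_{>a_j})}{\sigma(a_j)}.$$

By (6), the terms with $j\le\ell$ contribute $\mathcal O(\ell^3)$. For $j>\ell$, every $b\in L_{>a_j}$ satisfies $B(a_1,b)\ge\ell^j\ge n^{\ln\ell}$. By (5) and (ii), these terms contribute $o(1)$ in total.

The potential starts at $\sum_{a\text{ deep}}1/\sigma(a)$, vanishes at the optimum, and decreases by $\mathcal O(\ell^3)$ per step in expectation. Additive drift [17] gives (iii). □

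*Proof (of Theorem 2).* We bound the sum $Q$ of Lemma 2. If $a$ is not deep, Lemma 5 gives $1/q(a)\le n^{o(1)}(a^+-a)$. These levels contribute at most $n^{1+o(1)}$.

Let $a$ be deep, and put $R:=2(1+\ell)/\sigma(a)$. By Lemma 6(ii), $R\le n^{c+4}$. The terms of $\sigma(a)$ with $B(a,b)>R$ sum to at most $(1+\ell)/R=\sigma(a)/2$. Applying Lemma 5 to the other terms gives

$$q(a)\ge\frac1{|H(\mu)|}\sum_{b\in L_{>a}}\ \max_{k\in H(\mu)}p_k(a,b)\ge n^{-o(1)}R^{1-K}\,\frac{\sigma(a)}2\ge n^{-o(1)}\sigma(a)^K.$$

Since $K\ge1$, parts (i) and (iii) of Lemma 6 now yield

$$Q\le n^{1+o(1)}+n^{o(1)}\Big(\sum_{a\text{ deep}}\frac1{\sigma(a)}\Big)^K\le T^*(f)^{K+o(1)}.$$

Both claims follow from Lemma 2. □

## 5. Using the Best Set of a Given Size

Only Case 3 of Lemma 5 loses anything in the exponent, so we place the gaps of our hard function at distance $o(n)$ from level $n/2$. The gaps will be equally difficult, but their best operators will range from polylogarithmic to almost linear size. Both parities will be required at every scale.

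Fix a constant $c\ge1$, and put

$$\lambda:=c\ell-3\ln\ell,\qquad\Lambda:=\ell-8\ln\ell,\qquad N:=\lceil\ell\Lambda/2\rceil,\qquad y_j:=\sqrt n\,\ell^3e^{j/\ell}.$$

Let $a_0:=\lceil(n+y_0)/2\rceil$. For $j=0,\dots,N$ in turn, define:

- $d_j$ as the least integer that is at least $\lambda n/(2y_j)$ and has the parity of $j$;
- $b_j:=a_j+d_j$;
- $a_{j+1}$ as the least integer that is at least $(n+y_{j+1})/2$ and has the parity of $b_j$;
- the *stretch* $S_j:=\{b_j,b_j+2,\dots,a_{j+1}\}$.

For $j\le N+1$ we have $n/y_j^2\le\ell^{-6}$ and $y_j=\mathcal O(n/\ell)$. Consequently, for $j\le N$,

$$y_j\le2a_j-n\le y_j+4,\qquad d_j=\mathcal O(y_j/\ell^5),\qquad a_{j+1}-b_j\ge\frac{y_j}{3\ell}.\tag{7}$$

We define $\mathrm{Scales}_c$ as the gapped function with

$$L:=[0..a_0]\cup S_0\cup\dots\cup S_N\cup[a_{N+1}..n].$$

The operator suited to the gap $(a_j,b_j)$ flips about

$$k_j:=\frac{\lambda n^2}{2y_j^2}=k_0e^{-2j/\ell}$$

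bits. Note that $k_0=\mathcal O(n/\ell^5)$ and $k_N=\Omega(\ell^3)$.

**Theorem 3.** *Let $c\ge1$ be a constant. Then $T^*(\mathrm{Scales}_c)=\mathcal O(n\log n+n^c)$. For every integer $m\ge1$ and every heuristic set $H$ with $|H|\le m$,*

$$\ln T_H(\mathrm{Scales}_c)\ge(1-o(1))\;c\ln n\cdot\cosh^2\!\Big(\frac{\ln n-8\ln\ln n}{2m+2}\Big).$$

We prove the first claim as a lemma, and then derive the tail bounds needed for the second.

**Lemma 7.** *$T^*(\mathrm{Scales}_c)=\mathcal O(n\log n+n^c)$.*

*Proof.* Use RLS$_n$ at fitness $-1$. At a level $a\in L$, use RLS$_1$ if $a^+=a+1$, and RLS$_2$ if $a^+=a+2$. The latter happens only inside the stretches, where RLS$_2$ succeeds with probability $1/4-o(1)$. The expected waiting times at all these levels sum to $\mathcal O(n\log n)$.

At a remaining level $a=a_j$, $j\in[0..N]$, use a $k$ with the parity of $d_j$ and $|k-k_j|\le1$. Write $y:=y_j$, and consider the levels $b=b_j+2i$ with $i\in[0..n/y]$. By (7), they belong to $S_j$ and satisfy

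$$d=\frac{\lambda n}{2y}+\mathcal O\Big(\frac ny\Big),\qquad s=y\,(1+\mathcal O(\ell^{-5})),\qquad tn=y\,(1+\mathcal O(\ell^{-5})).$$

Since $n-b=\frac n2(1-\mathcal O(1/\ell))$, inequality (2) gives $\ln B(a,b)\le\lambda+\mathcal O(1)$. Also $|d-tk|=\mathcal O(n/y)$, so $G=\mathcal O(1/\lambda)$, and $M=\mathcal O(1/\ell)$. By Lemma 3 and (1),

$$p_k(a,b)=\Omega\big(k^{-1/2}e^{-\lambda}\big)=\Omega\Big(\frac yn\cdot\frac{e^{-\lambda}}{\sqrt\lambda}\Big).$$

There are at least $n/y$ such levels $b$. The expected waiting time at $a_j$ is thus $\mathcal O(\sqrt\lambda\,e^\lambda)=\mathcal O(n^c\ell^{-5/2})$. The claim follows because $N=\mathcal O(\ell^2)$. □

**Lemma 8.** *Let $n/2\le z\le a<b$ and $0\le y\le2a-n$. For $1\le k\le n/2$,*

$$p_k(z,[b..n])\le\exp\Big(-\frac{(b-a+ky/n)^2}{2k}\Big)\le\exp\Big(-\frac{2(b-a)y}n\Big).$$

*For $k>n/2$, we have $p_k(z,[b..n])\le\exp(-y^2/(8n))$.*

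*Proof.* For $k\le n/2$, the expected offspring level is non-decreasing in $z$, so it is at most $a-ky/n$. For $k>n/2$, it is at most $n/2\le b-y/2$. Apply Lemma 1 in both cases. The second displayed inequality follows from $(u+v)^2\ge4uv$. □

*Proof (of Theorem 3).* The first claim is Lemma 7. For the second, let $U:=\Lambda/(m+1)$. We begin by finding a gap for which $H$ has no suitable operator.

Choose a parity shared by at most $m/2$ elements of $H$, and let $H'$ be the set of these elements. Consider the open intervals of radius $U$ around the points $\ln(k_0/k)$, $k\in H'$. Their total length is at most $mU$, so they cannot cover the closed interval $[U,\Lambda]$, whose length is $mU$. Let $w$ be an uncovered point of this interval. Choose $j\in[1..N]$ of the chosen parity with $|2j/\ell-w|\le4/\ell$. Then

$$|\ln(k/k_j)|\ge U-4/\ell\ \text{ for all }k\in H',\qquad\text{and}\qquad y_{j-1}^2/n=\Omega(\ell^6e^U).\tag{8}$$

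Put $A:=\lambda e^{-4/\ell}\cosh^2(U/2)$, and note that $A\le c\ell e^U$. Condition on $\mathcal I$. We claim that, from any current level $z\le a_j$, every $k\in H$ reaches $L_{>a_j}$ with probability at most $2e^{-A}$. Such a step is of one of three types.

*Type 1: $z<b_{j-1}$.* The step skips the stretch $S_{j-1}$. If $z<n/2$, use (1) to replace $z$ by $n-z\le n/2+\sqrt n$ and $k$ by $n-k$; the value $n-k=0$ gives probability zero. Apply Lemma 8 with $(a,b,y)=(b_{j-1},a_j,y_{j-1})$. By (7) and (8), for every operator the probability is at most

$$\exp\big(-\Omega(y_{j-1}^2/(\ell n))\big)\le\exp\big(-\Omega(\ell^5e^U)\big)\le e^{-A}.$$

*Type 2: $z\in S_{j-1}$ and the offspring lies above $a_{j+1}$.* The step skips $S_j$. Lemma 8 with $(a,b,y)=(b_j,a_{j+1},y_j)$ gives the same bound.

*Type 3: $z\in S_{j-1}$ and the offspring lies in $S_j$.* The two levels differ by a number with the parity of $d_j$, so this is possible only if $k\in H'$. Apply Lemma 8 with $(a,b,y)=(a_j,b_j,y_j)$. If $k>n/2$, the probability is at most $\exp(-y_j^2/(8n))\le e^{-A}$. If $k\le n/2$, we use $d_j\ge k_jy_j/n$ to bound the exponent:

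$$\frac{(d_j+ky_j/n)^2}{2k}\ge\frac{y_j^2}{n^2}\cdot\frac{(k_j+k)^2}{2k}=\lambda\cosh^2\!\Big(\frac12\ln\frac k{k_j}\Big)\ge A.$$

The last step uses (8) and $|(\ln\cosh)'|\le1$.

For a given $z$ at most two types are possible, which proves the claim. The optimum lies in $L_{>a_j}$ and $\Pr[\mathcal I]\ge3/8$, so $T_H\ge\frac3{16}e^A$. Since $A=(1-o(1))\,c\ell\cosh^2(U/2)$, the theorem follows. □

**Corollary 1.** *Let $c\ge1$ and $\mu>0$ be constants, and let $f=\mathrm{Scales}_c$.*

*(i) The minimum of $T_H(f)$ over all $H$ with $|H|\le\mu\ln n$ is $T^*(f)^{K\pm o(1)}$, where $K=\cosh^2(1/(2\mu))$.*

*(ii) If $|H|=o(\log n)$, then $T_H(f)\ge n^{\omega(1)}$.*

*(iii) If $|H|\le m$ for a constant $m$, then $T_H(f)\ge\exp(n^{1/(m+1)-o(1)})$.*

*Proof.* For $m=\lfloor\mu\ell\rfloor$, Theorem 3 gives $T_H(f)\ge n^{cK-o(1)}$ and $T^*(f)\le n^{c+o(1)}$. Theorem 2 gives the matching upper bound, since $f\in\mathcal F_{c+1}$. In (ii), the argument of $\cosh$ in Theorem 3 tends to infinity. For (iii), use $\cosh^2x\ge e^{2x}/4$. □

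## 6. Using a Constant Number of Operators

Finally, we show that Corollary 1(iii) has the right form.

**Theorem 4.** *Let $c\ge1$ and $r\ge2$ be integer constants. There is a set of at most $2r+2c+5$ operators with which Simple Random optimises every $f\in\mathcal F_c$ in expected time $\exp(\mathcal O(n^{1/(2r)}\log^2n))$.*

*Proof.* Put $R:=n^{1/(2r)}\le n^{1/4}$ and

$$H:=[1..2c+4]\cup\{n\}\cup\{\lceil R^{2j-1}\rceil,\ \lceil R^{2j-1}\rceil+1: j\in[1..r]\}.$$

Let $a\in L$ with $n/2\le a<n$, and let $b:=a^+$. By Lemma 6(ii), $B(a,b)\le n^{c+2}$, so (3) applies. By Lemma 2, it suffices to find $k\in H$ with $p_k(a,b)\ge\exp(-\mathcal O(R\ell^2))$.

*Case 1: $n-b<R$.* Then $d=\mathcal O(\ell)$ and $n-a=\mathcal O(n^{1/4})$. Each factor of $B(a,b)$ is at least $\sqrt n$, so $d\le2c+4$. Thus $d\in H$, and $p_d(a,b)\ge n^{-d}$.

*Case 2: $n-b\ge R$ and $d\le R$.* Take $k\in\{\lceil R\rceil,\lceil R\rceil+1\}$ with the parity of $d$. Since $0\le(k-d)/2\le\min\{a,n-b\}$, the jump is possible. Hence $p_k(a,b)\ge1/\binom nk\ge n^{-R-2}$.

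*Case 3: $d>R$.* Let $j$ be the largest index in $[2..r]$ with $R^{j-1}\le d$. Then $d=\mathcal O(R^j\sqrt\ell)$, by maximality if $j<r$ and by (3) if $j=r$. Take $k\in\{\lceil R^{2j-1}\rceil,\lceil R^{2j-1}\rceil+1\}$ with the parity of $d$. We have $k=o(n)$, $d/k=\mathcal O(\sqrt\ell/R)$ and $s/n=\mathcal O(\ell/d)$, so $M=o(1)$. By (4),

$$G=\mathcal O\Big(\frac{d^2}k+\frac{ks^2}{n^2}\Big)=\mathcal O\Big(R\ell+\frac{k\ell^2}{d^2}\Big)=\mathcal O(R\ell^2).$$

Lemma 3 and (1) complete the proof. □

Thus, for integer constants $c\ge2$ and $m\ge2c+9$, the worst case over $\mathcal F_c$ of the best runtime with $m$ operators lies between $\exp(n^{1/(m+1)-o(1)})$ and $\exp(n^{1/(m-2c-6)+o(1)})$.

## 7. Conclusion and Discussion

We have determined how many RLS$_k$ operators an elitist SHH needs on gapped functions with polynomial optimal runtime. With $\mu\ln n$ operators, the runtime exponent is multiplied in the worst case by $\cosh^2(1/(2\mu))\pm o(1)$. Equivalently, for a constant $\varepsilon>0$, the threshold for guaranteeing runtime $(T^*)^{1+\varepsilon+o(1)}$ is

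$$\frac{(1\pm o(1))\ln n}{2\operatorname{arsinh}\sqrt\varepsilon}$$

operators. One operator suffices for the gaps of TwoRates because they share a parity and lie at essentially one position. Large sets become necessary when gaps occur at many different scales of distance from level $n/2$.

The results have some limitations. They are asymptotic, and the $o(1)$ terms in Theorem 2 decay slowly, so $H(\mu)$ is not tuned for practical problem sizes. We count RLS$_k$ operators, so an operator that draws $k$ at random, such as heavy-tailed mutation, counts as many operators as it has possible values of $k$. The lower bounds rely on elitism and do not cover move acceptance SHHs that can enter the gaps.

Two questions remain open. The first is the exact exponent for a constant number of operators. The second is the trade-off when $T^*$ is super-polynomial, where long gaps close to the optimum may require additional operators of their own.
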